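# Sample complexity of policy search with almost known dynamics

Claude

*Autonomous unpublished manuscript*

## Abstract

Bartlett and Tewari showed that about $\epsilon^{-2}$ random scenarios suffice to choose an $\epsilon$-best policy from a parametric class, provided that policies, transitions and rewards are computed with a bounded number of arithmetic operations. We ask what becomes of this guarantee when each transition is known only up to a disturbance of $k$ real numbers and policies are judged by their worst case. With discount factor $\gamma$, the minimax number of scenarios is
$$\epsilon^{-\max\{2,\ \log(k+1)/\log(1/\gamma)\}}$$
up to logarithmic factors. Policy search therefore remains possible, but the usual rate survives exactly when $\gamma^2(k+1)\le 1$. A scalar disturbance already makes the sample complexity exponential in the horizon, even for constant policies with one parameter. The upper bound comes from counting sign patterns of polynomials whose variables are arranged in a tree. The lower bound comes from an interactive proof of integrality in which the disturbance acts as the prover.

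## 1 Introduction

In simulation-based policy search one draws a number of scenarios, each consisting of an initial state and the random numbers consumed by a simulator. One then returns the member of a policy class that does best on them. Ng and Jordan [16] bounded the number of scenarios needed under pseudodimension and Lipschitz conditions. Bartlett and Tewari [2] replaced these conditions by a computational one. If the policies have $d$ real parameters and a step of the simulation takes $\tau$ arithmetic operations, the returns over $H$ steps have pseudodimension $O(d\tau H)$. The regret after $n$ scenarios is then of order $n^{-1/2}$ up to logarithms, whatever the distributions of the initial state and the noise.

A simulator is seldom trusted completely. The usual precaution is to give it an extra input, a disturbance, and to evaluate each policy against the least favorable disturbances. When the disturbance may depend on the current state and action, this is the robust Markov decision process (MDP) of Iyengar [11] and of Nilim and El Ghaoui [18]. The simulator is still a short program, so the assumption of [2] makes sense without change. Does it still guarantee success, and with how many scenarios?

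We show that for disturbances in $\mathbb R^k$ the minimax regret is $n^{-\beta}$ up to logarithmic factors, where
$$\beta=\min\{1/2,\ \alpha\},\qquad \alpha=\frac{\log(1/\gamma)}{\log(k+1)}. \tag{1}$$
The upper bound (Theorem 1) holds for every simulator with bounded computation. The lower bound (Theorem 2) holds for one fixed simulator with $O(k)$ operations per step. For $k=1$, the required number of scenarios is about $\epsilon^{-2}$ up to $\gamma=1/\sqrt2$, about $\epsilon^{-6.6}$ at $\gamma=0.9$, and about $\epsilon^{-69}$ at $\gamma=0.99$. The cause is the alternation of disturbance and chance. If the disturbances are chosen knowing none of the noise, or all of it, the rate is again $n^{-1/2}$ (Proposition 1).

Bounds of order $\epsilon^{-2}$ for robust MDPs are known for finite state spaces [19] and, under structural assumptions, for continuous ones [13]. Exponential growth of scenario trees is familiar in multistage stochastic programming [21], where it comes from approximating the noise process. In our lower bound the noise is i.i.d. with a known law, and only the initial distribution has to be learned.

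Existing tools for the upper bound rest on quantifier elimination. Goldberg and Jerrum [7] bounded the VC dimension of quantified formulas. Recent work treats strategic classification [6] and nested blocks of quantifiers [17], where products of the block sizes appear. These results do not allow expectations between the quantifiers. Moreover, eliminating a block of $k$ variables raises degrees to a power $O(k)$ [3, Chap. 14], and any loss in that power would change the exponent (1). We obtain the base $k+1$ by bounding minimal linear dependencies among gradients. That step is a close relative of the circuit bound for matroids of bounded depth in [12].

The closest precursor of the lower bound is due to Ivanov and de Rougemont [10]. They showed that every Boolean language has an interactive proof whose verifier computes over the reals with a real constant; see also [1]. The idea that a prover can help a short computation reach very distant digits of a real number is theirs. Our protocol also borrows the halving step of Pietrzak [20] and, from [9], the use of highly divisible multipliers against errors of small order. What we need beyond these is a verifier with a fixed number of registers that, in $O(k)$ operations and with only $k$ reals from the prover, shortens a claim by the full factor $k+1$.

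Section 2 defines the model and the estimator. Section 3 proves the upper bound and Section 4 the lower bound.

## 2 Preliminaries

The state and action spaces are $\mathbb R^{d_S}$ and $\mathbb R^{d_A}$. The initial state has law $D$, rewards lie in $[0,1]$, and $\gamma\in(0,1)$. The transition law $P(\cdot\mid s,a,w)$ depends on a *disturbance* $w\in\mathbb R^k$, where $k\ge1$. Policies may be randomized and are indexed by $\theta\in\mathbb R^d$. We put $p=d+d_S+d_A+k$. The letter $C$ denotes absolute constants.

We use the version of the Blum–Shub–Smale model [5] adopted in [2].

**Definition 1.** *A map between Euclidean spaces is **$\tau$-computable** if a program evaluates it on every input in at most $\tau$ steps. A step is one of the operations $+,-,\times,/$ or a two-way branch on a comparison. The program may contain real constants and never divides by zero.*

**Assumption A.** *There are a distribution $\Xi$ on a Euclidean space and $\tau$-computable maps $\Phi_\pi(\theta,s,\xi)$, $\Phi_P(s,a,w,\xi)$ and $\Phi_r(s,\xi)\in[0,1]$ which, for $\xi\sim\Xi$, generate the action, the next state and the reward.*

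This is the assumption of [2] with $w$ as an additional input. An example is the linear system $s_{t+1}=A_1s_t+A_2a_t+A_3w_t+\xi_t$. A constraint such as $\|w\|_\infty\le\delta$ is imposed by letting the program clip $w$.

The robust Bellman operator is
$$(Tu)(\theta,s)=\mathbb E_\xi\,\Phi_r(s,\xi)+\gamma\,\mathbb E_{\xi'}\inf_{w}\mathbb E_{\xi''}\,u\big(\theta,\Phi_P(s,\Phi_\pi(\theta,s,\xi'),w,\xi'')\big). \tag{2}$$
It preserves bounded lower semianalytic functions [4, Sec. 7.7], so it can be iterated. It is monotone, and $T(u+c)=Tu+\gamma c$ for constants $c$. Hence $U_j=T^j0$ satisfies $0\le U_{j+1}-U_j\le\gamma^j$ and converges to a limit $U$. The *value* and *regret* of $\theta$ are
$$V(\theta)=\mathbb E_{s\sim D}\,U(\theta,s),\qquad \mathrm{Reg}(\theta)=\sup_{\theta'}V(\theta')-V(\theta).$$
If $\Phi_P$ ignores $w$, these are the quantities studied in [2].

A *scenario* consists of an initial state drawn from $D$ and, for each time $t\ge 0$, three draws $\xi_t,\xi'_t,\xi''_t$ from $\Xi$, all independent. A *method* knows the three programs and $\gamma$. It maps $n$ independent scenarios measurably, and possibly at random, to a parameter $\theta_n$. As in [2], the output must belong to the policy class.

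Our estimator pools the noise at each time across the scenarios, which prevents the disturbance from anticipating it. Let $\bar\Phi_r=\lfloor n\Phi_r\rfloor/n$. Let $\hat T_t$ be the operator (2) with $\bar\Phi_r$ in place of $\Phi_r$, and with the three expectations replaced by the averages $\hat{\mathbb E}_t,\hat{\mathbb E}'_t,\hat{\mathbb E}''_t$ over the $n$ observed values of $\xi_t,\xi'_t,\xi''_t$. For a horizon $H$, define
$$\hat U_{t,j}=\hat T_t\hat T_{t+1}\cdots\hat T_{t+j-1}0,\qquad \hat V(\theta)=\frac1n\sum_{i=1}^n\hat U_{0,H}(\theta,s_0^{(i)}),$$
with $\hat U_{t,0}=0$. As before,
$$0\le \hat U_{t,j+1}-\hat U_{t,j}\le\gamma^j. \tag{3}$$
These functions are semialgebraic jointly in their arguments and the sample. The uniform deviations that we take expectations of are therefore universally measurable.

We use three standard results.

* **Bézout's inequality** [8]. Let $Z$ be the set of complex zeros of $q$ polynomials of degree at most $\Delta$. If a coordinate projection of $Z$ is not Zariski dense, some nonzero polynomial of degree at most $\Delta^q$ vanishes on that projection.
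* **Milnor's bound** [15]. The real zero set of a polynomial of degree at most $E$ in $q$ variables has at most $E(2E-1)^{q-1}$ connected components.
* **Symmetrization and Massart's lemma** [14]. If a class of functions with values in $[0,b]$ has at most $N$ restrictions to any $n$ points, the expected largest deviation of an i.i.d. average of size $n$ from its mean is at most $2b\sqrt{2\log(2N)/n}$.

## 3 Regret Bound for Simulators with a $k$-Dimensional Disturbance

**Theorem 1.** *Suppose Assumption A holds. Let $n\ge2$ and $H=\lceil\log_{k+1}n\rceil$, and let $\theta_n$ maximize $\hat V$ to within $\epsilon'$. Then, for every $D$ and $\Xi$,*
$$\mathbb E\,\mathrm{Reg}(\theta_n)\le\frac{C\sqrt{pk\tau}\,\log^2(kn)}{1-\gamma}\;n^{-\beta}+\epsilon'.$$

Written out in full, $\hat U_{t,j}$ is an infimum over roughly $kn^{2j}$ variables, so a bound in terms of the number of quantified variables would be useless. The next two lemmas show that only $(k+1)^j$ of them matter at a time.

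Consider a rooted forest with a block of $k$ coordinates at each node. A *path* runs from a root to some node, and the empty path is allowed. The forest has *depth* at most $j$ if every path has at most $j$ nodes.

**Lemma 1.** *In a forest of depth at most $j$, let each of finitely many vectors be assigned a path, and suppose it vanishes outside the blocks of that path. If the vectors are linearly dependent, there is a dependent subfamily of at most $(k+1)^j$ vectors whose paths together contain fewer than $(k+1)^j$ coordinates.*

*Proof.* Take a minimal dependent subfamily $(x_l)_{l\in I}$ and a relation $\sum_{l\in I}\lambda_lx_l=0$ with every $\lambda_l\neq0$. Call a node *used* if it lies on one of the corresponding paths. Let $b_i$ be the number of used nodes on level $i$, the roots being on level 1, and put $c_i=1+k(b_1+\dots+b_i)$. We claim that $b_{i+1}\le c_i$.

For a used node $v$ on level $i+1$, let $X_v$ be the sum of $\lambda_lx_l$ over the paths through $v$. No other term of the relation touches the blocks of $v$ and its descendants, so $X_v$ vanishes there. Thus every $X_v$ is supported on the used nodes of the first $i$ levels, a space of dimension $c_i-1$. If $b_{i+1}>c_i$, choose $c_i$ of the $X_v$. They are dependent, and expanding them gives a nontrivial relation on a proper subset of $I$. This contradicts minimality and proves the claim.

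It follows that $c_{i+1}=c_i+kb_{i+1}\le(k+1)c_i$. Since $c_0=1$, we get $c_j\le(k+1)^j$. The used nodes carry $c_j-1$ coordinates, so minimality also gives $|I|\le c_j$. $\square$

**Lemma 2.** *Let $w$ denote the coordinates of a forest of depth at most $j$, and suppose there are at most $M$ of them. Let $g_1,\dots,g_M$ be real polynomials in $(y,w)$, $y\in\mathbb R^p$, of degree at most $\Delta$, where $\Delta\ge 1$. Suppose each involves only $y$ and the blocks of one path. Put*
$$\Sigma(y)=\big\{(\operatorname{sign}g_1(y,w),\dots,\operatorname{sign}g_M(y,w)):\ w\text{ real}\big\}.$$
*Then $\Sigma$ takes at most $(18M\Delta^2)^{(p+1)(k+1)^j}$ distinct values.*

*Proof.* Write $c=(k+1)^j$. Choose points $y_1,\dots,y_N$ with distinct values of $\Sigma$. For each $\nu$ and each $\sigma\in\Sigma(y_\nu)$, fix a witness $w$. Let $K$ exceed the absolute values of all coordinates of these witnesses. Let $\eta>0$ be smaller than every nonzero value of $|g_l|$ at the chosen pairs $(y_\nu,w)$.

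To each $\sigma\in\{-1,0,1\}^M$ attach the following system of inequalities in $w$:
$$\pm w_a-K\le0\ \text{ for every coordinate } a,\qquad \eta-\sigma_lg_l\le0\ \text{ if }\sigma_l\ne0,\qquad \pm g_l\le0\ \text{ if }\sigma_l=0.$$
It is solvable at $y_\nu$ exactly when $\sigma\in\Sigma(y_\nu)$. List the possible left sides as $h_1,\dots,h_{M'}$, where $M'\le6M$. Each involves the blocks of one path. For $b\in\mathbb R^{M'}$, let $A_\sigma(b)$ be the set of $y$ at which the system is solvable after each inequality $h_l\le0$ is replaced by $h_l\le b_l$. This set is closed, because solutions are bounded.

By compactness, there is $\delta>0$ such that every system unsolvable at $y_\nu$ remains unsolvable near $y_\nu$ when all right sides equal $\delta$. By continuity, every witness satisfies its system near $y_\nu$ when all right sides equal $\delta/2$. Hence there are neighborhoods $O_\nu$ of the $y_\nu$ such that
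$$y\in A_\sigma(b)\iff\sigma\in\Sigma(y_\nu)\qquad\text{for all }y\in O_\nu,\ b\in(\delta/2,\delta)^{M'}. \tag{4}$$

Call a nonempty index set $I$ *small* if $|I|\le c$ and the polynomials $(h_l)_{l\in I}$ together involve fewer than $c$ coordinates of $w$. For small $I$ and $l_0\in I$, keep only those coordinates and consider the complex equations
$$h_l(y,w)=b_l\ \ (l\in I),\qquad \sum_{l\in I}\lambda_l\nabla_wh_l(y,w)=0,\qquad\lambda_{l_0}=1. \tag{5}$$
There are at most $2c$ equations, of degree at most $\Delta$, in the unknowns $(y,w,\lambda,b_I)$. The projection of the solution set to $(y,b_I)$ consists of critical values of the map $(y,w)\mapsto(y,h_I(y,w))$. It is constructible and, by Sard's theorem, null, so it is not Zariski dense. By Bézout's inequality, a nonzero polynomial of degree at most $\Delta^{2c}$ vanishes on it. Taking the real or imaginary part gives a nonzero real polynomial that vanishes at its real points.

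There are at most $(6M)^c$ pairs $(I,l_0)$. The product $G(y,b)$ of their polynomials is nonzero and has degree at most $E=(6M\Delta^2)^c$. Fix $b\in(\delta/2,\delta)^{M'}$ with $G(\cdot,b)\not\equiv0$, and let $\Omega=\{y\in\mathbb R^p:G(y,b)\ne0\}$.

Suppose $y\in A_\sigma(b)\cap\Omega$, with solution $w$. The $w$-gradients of the constraints that hold with equality are linearly independent. Otherwise Lemma 1 would give a solution of (5) for some small $I$, and then $G(y,b)=0$. Some direction therefore decreases all these constraints, and a short move in that direction makes every inequality strict. So $y$ is an interior point of $A_\sigma(b)$.

Thus each $A_\sigma(b)\cap\Omega$ is both open and closed in $\Omega$. Since $\Omega$ is dense, it meets every $O_\nu$, and (4) shows that it has at least $N$ components. Finally, $\Omega$ is homeomorphic to $\{(y,u):uG(y,b)=1\}$. Milnor's bound gives $N\le(E+1)(2E+1)^p\le(3E)^{p+1}$. $\square$

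*Proof of Theorem 1.* We first count the behaviors of the truncated empirical values. We then chain over the truncation depth, and finally propagate the errors through the Bellman recursion.

STEP 1. Four kinds of averages occur in $\hat V$. Their integrands, truncated at depth $j$, are
$$\begin{aligned}
\text{(i)}\quad&f_j=\hat U_{0,j}(\theta,x), && j\le H,\\
\text{(ii)}\quad&f_1=\bar\Phi_r(s,x),\\
\text{(iii)}\quad&f_j=\inf_w\hat{\mathbb E}''_t\,\hat U_{t+1,j}\big(\theta,\Phi_P(s,\Phi_\pi(\theta,s,x),w,\xi'')\big), && j<H-t,\\
\text{(iv)}\quad&f_j=\hat U_{t+1,j}\big(\theta,\Phi_P(s,a,w,x)\big), && j<H-t.
\end{aligned}$$
Here $x$ is the variable to be averaged, over the observed values of $s_0,\xi_t,\xi'_t,\xi''_t$ respectively. In each case $f_j$ depends only on other parts of the sample, on which we condition. We collect the remaining free variables into $y\in\mathbb R^p$. With $f_0=0$, inequality (3) gives $0\le f_j-f_{j-1}\le\gamma^{j-1}$.

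Fix $j\ge1$ and points $x_1,\dots,x_n$. In the $n$ expressions $f_j(y,x_i)$, expand every average into a sum, discard infima of the zero function, and give each remaining infimum its own block of $k$ variables. Nesting arranges these blocks in a forest of depth at most $j$. All weights are nonnegative, so the infima can be moved to the front. Each $f_j(y,x_i)$ then becomes the infimum of a fixed linear combination of rounded rewards.

Every reward term and every node is labelled by a sequence of at most $2j+1$ sample indices, so there are at most $n^{2j+2}$ of each. Before rounding, a reward term is computed in at most $t_j=(2j+1)\tau$ steps from $y$ and the blocks of one path. Its computation tree has at most $2^{t_j}$ leaves and at most $2^{t_j}$ comparisons. Each compared difference and each output is a quotient of polynomials of degree at most $\Delta=2^{t_j}$, whose denominator is nonzero whenever that point of the program is reached.

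Record the numerator and denominator at each comparison. For each output $g/g'$, record $g'$ and $ng-lg'$ for $1\le l\le n$. The signs of the recorded polynomials determine all the rounded rewards. Therefore $\Sigma(y)$ determines the vector $(f_j(y,x_i))_{i\le n}$. Lemma 2, with $M=kn^{2j+2}(n+3)2^{t_j}$, bounds the number $N_j$ of such vectors:
$$\log N_j\le Cp\,j\,(k+1)^j(\tau+\log kn). \tag{6}$$

STEP 2. Write the deepest member of a family as the sum of the increments $f_j-f_{j-1}$. The $j$th increment lies in $[0,\gamma^{j-1}]$ and has at most $N_jN_{j-1}$ restrictions to $n$ points, where $N_0=1$. By (6) and Massart's lemma, the expected supremum over $y$ of the deviation of its average from its mean, summed over the increments, is at most
$$C\sqrt{pkH(\tau+\log kn)}\ \sum_{j=0}^{H-1}\frac{\gamma^j(k+1)^{j/2}}{\sqrt n}.$$
For $j<H$ we have $(k+1)^j\le n$. Each summand equals $(k+1)^{j(1/2-\alpha)}n^{-1/2}$ and is therefore at most $n^{-\beta}$. So in all four cases the expected uniform deviation is at most
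$$e_n=C\sqrt{pk\tau}\,\log^2(kn)\,n^{-\beta}.$$

STEP 3. Put $u_t=\hat U_{t,H-t}$, so that $u_t=\hat T_tu_{t+1}$ and $u_H=0$. To pass from $\hat T_tu_{t+1}$ to $Tu_{t+1}$, replace $\hat{\mathbb E}_t$, then $\hat{\mathbb E}'_t$, then $\hat{\mathbb E}''_t$ by true expectations, and undo the rounding. In the supremum norm, the total change is at most the sum $Z_t$ of $1/n$ and the uniform deviations for (ii), (iii) and (iv). By Step 2, $\mathbb EZ_t\le3e_n+1/n$. Since $T$ is a $\gamma$-contraction,
$$\|u_t-U_{H-t}\|_\infty\le Z_t+\gamma\|u_{t+1}-U_{H-t-1}\|_\infty .$$
If $Z$ denotes the uniform deviation for (i), it follows that
$$\sup_\theta|\hat V(\theta)-V(\theta)|\le Z+\sum_{t<H}\gamma^tZ_t+\frac{\gamma^H}{1-\gamma}.$$
The right side has expectation at most $(4e_n+1/n+n^{-\alpha})/(1-\gamma)$. The regret of $\theta_n$ is at most twice the left side plus $\epsilon'$. $\square$

For comparison, let $J(\theta,\omega,\vec w)$ be the discounted return in scenario $\omega$ under the disturbance sequence $\vec w$. Moving the infima across the expectations gives
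$$\mathbb E_\omega\inf_{\vec w}J\ \le\ V\ \le\ \inf_{\vec w}\mathbb E_\omega J. \tag{7}$$
The disturbance on the left knows the whole scenario, and the one on the right knows none of it. Both cases are easy, and are also within reach of the methods of [7].

**Proposition 1.** *Under Assumption A, if the value is defined by either outer expression in (7), then for $n\ge 2$ some method has expected regret at most $C\sqrt{dk\tau}\,\log^2(kn)\,(1-\gamma)^{-2}n^{-1/2}$.*

*Proof.* Truncate $J$ at $H=\lceil\log n/(1-\gamma)\rceil$ and round the rewards. This changes $J$ by at most $2/(n(1-\gamma))$. On $n$ scenarios, the polynomials recorded as in Step 1 have $\log(M\Delta)\le C(H\tau+\log kn)$.

For the left expression, apply Lemma 2 with parameter $\theta$ to $n$ isolated nodes carrying $kH$ coordinates each. For the right expression, apply it with parameter $(\theta,\vec w)$ to the empty forest. In both cases the logarithm of the number of restrictions is at most $CdkH(H\tau+\log kn)$. The returns lie in $[0,1/(1-\gamma)]$, so Massart's lemma gives the bound for the empirical maximizer. $\square$

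## 4 A Simulator for Which the Exponent Is Optimal

**Theorem 2.** *For each $k\ge1$ there are programs satisfying Assumption A with $\tau=O(k)$, $d_S=15$ and $d=d_A=1$, in which policy $\theta$ always takes action $\theta$, such that the following hold. The infima range over all methods, including those that know $\Xi$.*

*(a) For every $n\ge3$ there are a finitely supported $\Xi$ and an integer $H\le\log_{k+1}n+Ck^3\log\log n$ such that, for all $\gamma$,*
$$\inf_{\theta_n}\sup_D\mathbb E\,\mathrm{Reg}(\theta_n)\ge\frac1{1-\gamma}\max\Big\{\frac{\gamma^H}4,\ \frac{\gamma}{16\sqrt n}\Big\}.$$

*(b) For every $\gamma$ and $\eta>0$ there are a single finitely supported $\Xi$ and a constant $c>0$ such that, for all large $n$,*
$$\inf_{\theta_n}\sup_D\mathbb E\,\mathrm{Reg}(\theta_n)\ge c\,n^{-\beta-\eta}.$$

In (a), $\gamma^H\ge n^{-\alpha}(\log n)^{-Ck^3\log(1/\gamma)}$. So for every fixed $k$ and $\gamma$, Theorem 1 is tight up to a power of $\log n$.

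Part (a) also settles the qualitative dependence on the horizon. To keep the regret below the fixed fraction $1/(4e)$ of the range $1/(1-\gamma)$ of values, one needs $\gamma^H\le1/e$. For fixed $k$, this forces
$$n\ge(k+1)^{(1-o(1))/(1-\gamma)}\qquad\text{as }\gamma\to1.$$
Without a disturbance, a number of scenarios polynomial in $1/(1-\gamma)$ suffices [2]. The example below uses exact arithmetic on very large numbers, as Assumption A permits. We make no claim about simulators of fixed precision.

Each initial state of the example asks that one digit of $\theta$ have a prescribed value. The policy is rewarded unless the disturbance shows that the digit is wrong. To show this, the disturbance supplies the integer part of a multiple of $\theta$, and must then convince the simulator that this number is an integer. The simulator repeatedly shortens the number by taking random combinations of its pieces. Uniform coefficients would not work, since they would often turn a half-integer into an integer. We use the following distribution instead.

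For an integer $L\ge2$, put $Q=L!$. Let $\mu_L$ be the law of $\nu Q^e$, where $\nu\in\{1,\dots,L\}$ and $e\in\{0,\dots,L-1\}$ are independent and uniform. Its values are positive integers no larger than $Q^L$.

**Lemma 3.** *Let $z\in\mathbb R\setminus\mathbb Z$ and $w\in\mathbb R$, and let $X$ be an integer multiple of $Q^L$. If $\xi\sim\mu_L$, then $\Pr[z+(\xi-X)w\in\mathbb Z]\le2/L$.*

*Proof.* Call a pair $(\nu,e)$ bad if it yields an integer. Suppose $(\nu,e)$ and $(\nu',e)$ are bad and $\nu\ne\nu'$. Then $(\nu-\nu')Q^ew\in\mathbb Z$, and hence $Q^{e+1}w\in\mathbb Z$. For any pair with a larger exponent, $\xi-X$ is a multiple of $Q^{e+1}$, so that pair is not bad. Thus at most one exponent has two or more bad pairs, and fewer than $2L$ of the $L^2$ pairs are bad. $\square$

The simulator also needs a doubly exponential sequence of integers that can be generated in decreasing order without taking roots. Define
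$$m_{-1}=0,\qquad m_0=3,\qquad m_{j+1}=m_j^{k+1}-m_{j-1}.$$
The recursion runs backwards as $m_{j-1}=m_j^{k+1}-m_{j+1}$. Since $m^{k+1}-(m-1)^{k+1}\ge m$ for $m\ge1$, induction shows that the sequence is strictly increasing and that $m_{j+1}-1\ge(m_j-1)^{k+1}$ for $j\ge0$. Consequently,
$$m_j>2^{(k+1)^j}\quad\text{and}\quad m_{j+1}\le m_j^{k+1}\qquad(j\ge0). \tag{8}$$

### The example

A state consists of a mode, five registers $x,y,y',z,v$, and three triples $(K_q,u_q,u'_q)$, $q=1,2,3$. The modes are *start*, *check*, *win*, *lose*, *plus* and *minus*. They are coded by six numbers, and any other code is treated as *lose*. The reward is 1 in mode *win* and 0 otherwise. The noise has coordinates $\xi_{q,l}$ for $1\le q\le3$ and $1\le l\le k$. The transitions are as follows.

* *Start.* Let $\bar a=a$ if $a\in[0,1)$, and $\bar a=0$ otherwise. If $x\bar a-w_1\in[0,1)\setminus[y,y')$, set $z\leftarrow w_1$. Otherwise set $z\leftarrow1/2$. Enter *check*.
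* *Check.* Carry out the first of these instructions that applies.
  1. If some $u'_q>0$, take the least such $q$, put $X=K_qu'_q$, and set
  $$z\leftarrow z+\sum_{l=1}^k(\xi_{q,l}-X^l)\,w_l,\qquad(u_q,u'_q)\leftarrow\big(u'_q,\ (u'_q)^{k+1}-u_q\big). \tag{9}$$
  We call this a *round of phase $q$*.
  2. If $v\ge1$, subtract $v$ from $z$ when $z\ge v$. In either case, halve $v$.
  3. Enter *lose* if $z=0$, and *win* otherwise.
* *Plus.* Enter *win* if $a\ge0$, and *lose* otherwise. In *minus* the outcomes are exchanged.
* *Win* and *lose* are absorbing.

A transition takes $O(k)$ operations. The first phase does most of the shortening. The other two dispose of the extra digits introduced by the random coefficients.

**Lemma 4.** *Let $B\ge2$, let $N,h_1,h_2,h_3,\ell\ge1$, and let $L_1,L_2,L_3>2k$, all integers. Put $K_q=(k+1)(L_q!)^{L_q}$, and suppose that*
$$B^N\le2^{(k+1)^{h_1}},\quad 3K_1^2\le2^{(k+1)^{h_2}},\quad 3K_2^2\le2^{(k+1)^{h_3}},\quad 3K_3^2\le2^\ell. \tag{10}$$
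*Under $\Xi$, let the $\xi_{q,l}$ be independent with laws $\mu_{L_q}$. Put $H=h_1+h_2+h_3+\ell+2$ and $\rho=\prod_q(1-2k/L_q)^{h_q}$. Then*
$$\inf_{\theta_n}\sup_D\mathbb E\,\mathrm{Reg}(\theta_n)\ge\frac{\gamma^H}{1-\gamma}\Big(\rho-\frac nN-\frac1B\Big).$$

*Proof.* For $1\le i\le N$ and $b\in\{0,\dots,B-1\}$, let $s_{i,b}$ be the state in mode *start* with
$$x=B^{i-1},\quad y=b/B,\quad y'=(b+1)/B,\quad z=0,\quad v=2^{\ell-1},$$
and with triples $(K_q,m_{h_q},m_{h_q-1})$. From this state, phase $q$ lasts $h_q$ rounds and there are $\ell$ halvings. The system therefore reaches *win* or *lose* at time $H$ exactly, and the return is either $G=\gamma^H/(1-\gamma)$ or $0$.

Let $\mathrm{dig}_i(\theta)=\lfloor B^i\bar\theta\rfloor\bmod B$, with $\bar\theta$ defined like $\bar a$. We claim that
$$U(\theta,s_{i,b})=0\ \text{ if }\mathrm{dig}_i(\theta)\ne b,\qquad \rho G\le U(\theta,s_{i,b})\le G\ \text{ if }\mathrm{dig}_i(\theta)=b. \tag{11}$$

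Suppose first that the digit differs from $b$. The choice $w_1=\lfloor x\bar\theta\rfloor$ passes the opening test and makes $z$ an integer in $[0,B^N)$. The disturbance can then maintain the following invariant: whenever the current phase has $(u_q,u_q')=(m_j,m_{j-1})$, the number $z$ is an integer in $[0,K_q^2m_j)$.

Indeed, for $j\ge 1$ we have $X=K_qm_{j-1}$, so $X^{k+1}\ge K_q^2m_j$ by (8). We can therefore write $z=\sum_{l=0}^kz_lX^l$ with integers $0\le z_l<X$. With the choice $w_l=z_l$, the update (9) produces the nonnegative integer
$$z_0+\sum_{l=1}^k\xi_{q,l}z_l<K_qX=K_q^2m_{j-1}.$$
Phase $q$ thus ends with $z<3K_q^2$. By (8) and (10), the invariant holds at the start of every phase, and the last phase leaves an integer in $[0,2^\ell)$. The halvings reduce it to zero. The system enters *lose* whatever the noise.

Now suppose that the digit equals $b$. The only integer $w_1$ with $x\bar\theta-w_1\in[0,1)$ puts this difference in $[y,y')$. So $z\notin\mathbb Z$ after the first transition, for every disturbance. In a round of phase $q$ that begins with $z\notin\mathbb Z$, fix any $w$ and add the $k$ terms of (9) one at a time. By Lemma 3 and the independence of the $\xi_{q,l}$, the result is a noninteger with probability at least $1-2k/L_q$. The halvings subtract only integers, so a noninteger that survives the three phases leads to *win*. Backward induction in (2) now gives $U\ge\rho G$, which proves (11).

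Draw $b_1,\dots,b_N$ independently and uniformly, and let $D$ be uniform on the states $s_{i,b_i}$. The parameter $\sum_ib_iB^{-i}$ has value at least $\rho G$. A sample reveals at most $n$ of the $b_i$, and given the sample the others are uniform. Hence the expected fraction of indices with $\mathrm{dig}_i(\theta_n)=b_i$ is at most $n/N+1/B$. By (11), $\mathbb EV(\theta_n)\le G(n/N+1/B)$. The stated bound holds on average over $D$, and so for some $D$. $\square$

*Proof of Theorem 2.* We begin with the term of order $n^{-1/2}$, which holds for every $\Xi$. Put $\delta=1/(8\sqrt n)$. Consider the two initial laws that give probability $1/2\pm\delta$ to one state in mode *plus* and the remaining mass to one in mode *minus*. Their Kullback–Leibler divergence is at most $16\delta^2$. By Pinsker's inequality, the two laws of the sample are within total variation $1/2$. Under one of them, therefore, the method chooses the wrong sign with probability at least $1/4$. A wrong sign costs $2\delta\gamma/(1-\gamma)$, which gives the second term in (a).

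For the first term, apply Lemma 4 with
$$B=4,\qquad N=4n,\qquad h_1=\lceil\log_{k+1}(8n)\rceil,\qquad L_q=24kh_q,$$
choosing $h_2,h_3,\ell$ in turn as small as (10) allows. Then $\rho\ge1-\sum_q2kh_q/L_q=3/4$, so the bound is at least $\gamma^H/(4(1-\gamma))$. Since $\log(3K_q^2)\le C(kh_q)^3$, we have
$$h_2\le C\log(2h_1),\qquad h_3\le C\log(2h_2),\qquad\ell\le C(kh_3)^3\le Ck^3\log(2h_1).$$
Hence $H\le\log_{k+1}n+Ck^3\log\log n$, and (a) follows.

For (b), the first paragraph lets us assume $\beta=\alpha<1/2$. We may also assume $\eta\le1$. Fix $L_1=L_2=L_3=L$ so large that $1-2k/L\ge(k+1)^{-\eta/4}$. This fixes $\Xi$, and $h_2,h_3,\ell$ can be taken independent of $n$. Let $h_1=\lceil(1+\eta)\log_{k+1}n\rceil$. With constants independent of $n$,
$$\rho=\Omega(n^{-\eta/2}),\qquad\gamma^H=\Omega(n^{-\alpha(1+\eta)}).$$
Take $B=\lceil4/\rho\rceil$ and $N=nB$. Then $N\log_2B=O(n^{1+\eta/2}\log n)$, so (10) holds for large $n$. Lemma 4 gives expected regret at least $\rho\gamma^H/2=\Omega(n^{-\alpha-\eta})$. $\square$
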